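# A Speed Limit for the L_{R-I} Lagging Anchor Algorithm in Fully Mixed Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper bounds the rate at which the L_{R-I} lagging anchor algorithm of Lu and Schwartz can converge under any deterministic step-size schedule shared by the players, even one tuned to the game. In every nondegenerate $n\times n$ zero-sum game with rewards in $(0,1)$ and a fully mixed equilibrium, the error after $k$ plays cannot be $O(k^{-\alpha})$ for any $\alpha>0.45/(n-1)$. We determine the best exponent of each such game within a factor of six, and exactly when the rewards lie in $[1/3,2/3]$.**

## I. Introduction

A decentralized learner sees only its own action and reward. Such learners are usually analyzed through an ordinary differential equation (ODE) that describes the limit of small steps. The ODE measures time by the sum of the step sizes, while the players pay for each play. Its speed therefore translates into a speed of learning only once we know how large the steps may be.

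The linear reward-inaction (L_{R-I}) scheme learns strict pure equilibria [1]. Dahl [2] damped the oscillations of gradient learning around mixed equilibria with a lagging anchor. Lu and Schwartz [3] combined the two ideas. They showed by linearization that the resulting ODE is exponentially stable at the equilibrium of a two-action game, and left larger games for future work. Ding and Ushio [4] gave a policy gradient variant, also for two actions. Sanders, Galla and Shapiro [5] studied the fluctuations of Dahl's algorithm at constant step size. None of these works bounds what can be gained by choosing the steps well.

The closest earlier results concern a single L_{R-I} automaton with two actions and no anchor. Lamberton, Pagès and Tarrès [6] showed that large steps can lock it onto the worse action, and Lamberton and Pagès [7] described the resulting conflict between reliability and speed. For games with random rewards, Fiegel et al. proved a worst-case $L^2$ lower bound of order $k^{-1/4}$ for uncoupled learning [8], and a log-barrier method reaches that exponent [9]. Cai et al. [10] proved slow convergence for a class of optimistic algorithms. In both lower bounds the hard game changes with the horizon.

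In this paper, we fix the game and optimize over all deterministic schedules. If the steps accumulate faster than a certain multiple of $\log k$, the players can abandon an equilibrium action forever. The multiple is determined by the values of the subgames. If the steps accumulate more slowly, the slowest oscillation has too little time to die out. In rock-paper-scissors with rewards $1/4,1/2,3/4$, the best resulting exponent is about $0.0119$.

For nondegenerate fully mixed games with rewards in $(0,1)$, our contributions are

- A lower bound on the error under every deterministic schedule. For the algorithm of [3] it limits the exponent to $0.45/(n-1)$, which is below $1/4$ as soon as $n\ge3$.
- Schedules that match the bound within a factor of six in the exponent for that algorithm, and exactly when the range of the rewards is small enough.

## II. The L_{R-I} Lagging Anchor Algorithm in Zero-Sum Matrix Games

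Let $A$ be an $n\times n$ matrix with $n\geq2$ and entries in $(0,1)$. At the joint action $(i,j)$, player 1 receives $A_{ij}$ and player 2 receives $1-A_{ij}$. This is a zero-sum game shifted to the reward range of a learning automaton. Let $r_0>0$ be the smallest reward of either player, and let $\Delta=\max A_{ij}-\min A_{ij}$.

A *subgame* $(S,T)$ limits the players to nonempty action sets $S$ and $T$. Its value is $v(S,T)$ for player 1 and $1-v(S,T)$ for player 2. We call $A$ *nondegenerate* if every subgame, including $A$, has a unique Nash equilibrium. Almost every matrix is nondegenerate [11]. When the equilibrium is unique, each action outside its support earns strictly less than its owner's value against it [12].

We call $A$ *fully mixed* if it has a unique equilibrium $w=(p^*,q^*)$ and all coordinates of $w$ are positive. Its value is denoted by $v$. Two further numbers will determine the rate of learning.

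The first is $\omega$, the smallest positive singular value of the matrix

$$B_{ij}=\sqrt{p_i^*q_j^*}\,(A_{ij}-v).$$

The kernel of $B$ is spanned by $\sqrt{q^*}$, since a second kernel vector would allow us to perturb $q^*$ into another optimal strategy. The squared singular values add up to the variance of the reward at equilibrium. Hence

$$0<\omega^2\le \frac1{4(n-1)}.\tag{1}$$

The second is $\ell$. In a proper subgame, call a player *restricted* if it has lost at least one action, and set

$$\ell=\max_{\text{proper }(S,T)}\ \min_{\text{restricted players}}\ (\text{the player's value in }(S,T)).\tag{2}$$

Table I gives two nondegenerate fully mixed games.

**TABLE I. TWO FULLY MIXED GAMES**

| | (a) Matching pennies | (b) Rock-paper-scissors |
|---|---|---|
| Rewards | win $2/3$, loss $1/3$ | win $3/4$, tie $1/2$, loss $1/4$ |
| $\omega^2$ | $1/36$ | $1/48$ |
| $\ell$ | $1/3$ | $1/2$ |
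| $\Delta$ | $1/3$ | $1/2$ |

### A. The Algorithm and Its ODE

Player 1 keeps a strategy $p$ and an anchor $\bar p$. At time $k$ it draws an action $i_k$ from $p(k)$, receives $r_k$, and updates

$$
\begin{aligned}
p(k+1)&=p(k)+\eta_kr_k\big(e_{i_k}-p(k)\big)+\gamma\eta_k\big(\bar p(k)-p(k)\big),\\
\bar p(k+1)&=\bar p(k)+\gamma\eta_k\big(p(k)-\bar p(k)\big).
\end{aligned}\tag{3}
$$

Here $e_i$ is a unit vector, and we call the term containing $r_k$ the *reinforcement term*. Player 2 draws independently and updates $(q,\bar q)$ in the same way. The algorithm of [3] has $\gamma=1$ and a constant step. We include a constant anchor factor $\gamma>0$, as in [2].

A *schedule* is any deterministic sequence with $0<\eta_k\le1/(1+\gamma)$. It may depend on $A$ and need not be monotone. The initial strategies and anchors are fixed and have positive coordinates. All coordinates then stay positive, so every finite history of actions has positive probability.

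Write $z=(p,q)$, $\bar z=(\bar p,\bar q)$, $X=(z,\bar z)$, $X^*=(w,w)$ and $t_k=\sum_{m<k}\eta_m$. The index in $z_i$ runs over the actions of both players. Let $f_i(z)$ be the expected reward of action $i$ minus the expected reward of its owner. Then

$$X_{k+1}=X_k+\eta_k\big(H(X_k)+\xi_{k+1}\big),$$

where $H$ is the vector field of the ODE

$$\dot z_i=z_if_i(z)+\gamma(\bar z_i-z_i),\qquad \dot{\bar z}_i=\gamma(z_i-\bar z_i).\tag{4}$$

The noise $\xi$ is a bounded martingale difference that acts only on $z$. Writing $E_k$ for expectation given the past, we have $E_k\xi_{k+1,i}^2\le z_i(k)$. The letters $c,C$ denote positive constants that may change from line to line.

### B. Forgetting and Damping

*1) The Forgetting Rate:* For $r>0$, put

$$\mu(r)=\gamma+\frac r2-\sqrt{\gamma^2+\frac{r^2}4},\qquad \kappa(r)=\frac{\gamma}{\gamma-\mu(r)},\qquad Y_i^r=z_i+\kappa(r)\bar z_i .$$

The function $\mu$ is increasing, $0<\mu<\gamma$, and $\kappa>1$. The largest eigenvalue of

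$$G_r=\begin{bmatrix}-r-\gamma&\gamma\\ \gamma&-\gamma\end{bmatrix}$$

is $-\mu(r)$, with eigenvector $(1,\kappa(r))$. So if the reinforcement term of $z_i$ equals $\eta_kgz_i$, then

$$Y_i^r(k+1)=\big(1-\mu(r)\eta_k\big)Y_i^r(k)+\eta_k(g+r)z_i(k).\tag{5}$$

For an action that is not played, (5) holds with $-g$ equal to its owner's reward. For every action it holds in conditional mean with $g=f_i$.

*2) The Damping Rate:* Use the coordinates $(z_i-w_i)/\sqrt{w_i}$. The linearization of $(z_if_i)_i$ at $w$ is the restriction of $\begin{bmatrix}0&B\\-B^T&0\end{bmatrix}$ to the tangent space. Its eigenvalues are $\mathrm i\sigma$, where $|\sigma|$ runs over the positive singular values of $B$. Therefore $J=DH(X^*)$ splits into blocks

$$\begin{bmatrix}\mathrm i\sigma-\gamma&\gamma\\ \gamma&-\gamma\end{bmatrix}\quad\text{with eigenvalues}\quad-\gamma+\frac{\mathrm i\sigma}2\pm\sqrt{\gamma^2-\frac{\sigma^2}4}.\tag{6}$$

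Thus $J$ is stable for every $\gamma>0$. For the game $A$ we assume $\gamma>\omega/2$, which is automatic when $\gamma=1$. The slowest decay rate is then

$$\rho=\gamma-\sqrt{\gamma^2-\omega^2/4}.$$

Table II places our result among the earlier ones.

**TABLE II. COMPARISON OF RESULTS ON THE SPEED OF LEARNING**

| | Setting | Steps | Conclusion |
|---|---|---|---|
| [3] | algorithm (3), two actions | ODE limit | local exponential stability |
| [6], [7] | one automaton, no anchor | deterministic | lock-in, and rates to a pure action |
| [8] | uncoupled learners, random rewards | arbitrary | worst-case lower bound over games |
| This paper | algorithm (3), $n$ actions | all schedules | lower bound in each nondegenerate fully mixed game |

## III. The Best Convergence Exponent

Let $\alpha^*$ be the supremum of the $\alpha$ for which some schedule gives

$$k^\alpha\,|z(k)-w|\to0\quad\text{in probability}.$$

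An upper bound on $\alpha^*$ also limits almost sure rates and rates in expectation. The duality gap gives the same exponent, because it is piecewise linear and vanishes only at $w$.

When $n=2$, the actions of a fully mixed game can be labeled so that

$$d=\min(A_{11},A_{22})-\max(A_{12},A_{21})>0 .$$

*Theorem 1:* Let $A$ be a nondegenerate fully mixed game with entries in $(0,1)$, and let both players use (3) with $\gamma>\omega/2$.

- (a) $\alpha^*\le\min\{1/2,\ \rho/\mu(\ell)\}$. If $n=2$, then also $\alpha^*\le4\rho/\mu(d)$.
- (b) For every $\alpha<\min\{1/2,\ \rho/\mu(\max\{\ell,\Delta\})\}$, some schedule $\eta_k=\theta/(k+k_0)$ gives $|z(k)-w|=O(k^{-\alpha})$ almost surely.

In particular, if $\Delta\le\ell$, which holds whenever the rewards lie in $[1/3,2/3]$, then

$$\alpha^*=\min\left\{\frac12,\ \frac{\rho}{\mu(\ell)}\right\}.\tag{7}$$

*Corollary 1:* For $\gamma=1$, every game in Theorem 1 satisfies

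$$0.3\,\omega^2\le\alpha^*\le1.8\,\omega^2\le\frac{0.45}{n-1}.$$

After some preliminary lemmas, we bound $t_k$ from above and then bound the error from below in terms of $t_k$. This proves (a). We then prove (b) and the corollary.

### A. Preliminary Lemmas

*Lemma 1:* If $k^\alpha|z(k)-w|\to0$ in probability for some $\alpha>0$, then

$$\eta_k=O(k^{-a})\ \text{ for some }a\in(0,1],\qquad t_k\to\infty.\tag{8}$$

*Proof:* Given the past, $p_1(k+1)$ is larger by at least $r_0\eta_k$ when player 1 plays action 1 than when it does not. One of these two events therefore forces $|p_1(k+1)-p_1^*|\ge r_0\eta_k/2$. Both have probability at least $c$ when $z(k)$ is near $w$. Hence $\eta_k=O(k^{-\alpha})$.

Suppose $\sum\eta_k<\infty$. Then $z(k)$ converges uniformly over all action sequences. Every finite history has positive probability, so the limit must be $w$ for every sequence. Let $y(k)$ be the value that $p_1(k)$ would have without the reinforcement term. If action 1 is never played, then $p_1(k)\le y(k)$. If it is always played, then

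$$p_1(k)-y(k)\ge\big(p_1(1)-y(1)\big)\prod_{m\ge1}(1-\gamma\eta_m)>0\qquad(k\geq1).$$

The two limits differ, which is a contradiction. ■

The next lemma is a drift estimate in the manner of Hajek [13].

*Lemma 2:* Assume (8). Let $\delta>0$, and let $1\le\sigma\le\tau$ be stopping times with $\sigma$ finite. Let $W_k$ be adapted, with $W_\sigma\le\delta/2$ and $|W_{k+1}-W_k|\le C\eta_k$. Suppose that $E_kW_{k+1}\le W_k-c\eta_k$ whenever $\sigma\le k<\tau$ and $\delta/2<W_k\le\delta$. Then, given the past at $\sigma$, the probability that $W_k>\delta$ for some $k\in[\sigma,\tau]$ is $O(1/\sigma)$.

*Proof:* We may take $\sigma$ large. A passage above $\delta$ must then start at some time $m>\sigma$ with $W_m\in(\delta/2,3\delta/4]$ and stay above $\delta/2$. Put $\lambda=c'm^a$ with $c'$ small. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $e^{\lambda W_k}$, $k\ge m$, is a supermartingale until $W$ leaves $(\delta/2,\delta]$ or $k=\tau$. The passage from $m$ thus has probability at most $e^{-c'm^a\delta/4}$. Sum over $m>\sigma$. ■

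The *restricted process* of a subgame $(S,T)$ uses the update (3), but draws its actions from $p$ conditioned on $S$ and $q$ conditioned on $T$. For the full game it is the algorithm itself.

*Lemma 3:* Assume (8). Let $w'$ be the equilibrium of $(S,T)$, padded with zeros, and let $U$ be a neighborhood of $(w',w')$. For every large $K$ there is a history of length $K$ in $S\times T$ after which the restricted process stays in $U$ forever with probability $1-O(1/K)$.

*Proof:* We first construct the history. Write $w'=(p',q')$. Let player 1 always take an action $i$ in the support of $p'$ that minimizes $p_i-p_i'$. Then $(p-p')\cdot(e_i-p)\le-|p-p'|^2$. So $R=|p-p'|^2+|\bar p-p'|^2$ satisfies

$$R_{k+1}\le R_k-2\eta_k\big(r_0|p-p'|^2+\gamma|p-\bar p|^2\big)+C\eta_k^2\le(1-c\eta_k)R_k+C\eta_k^2 .$$

Hence $R_k\to0$. Player 2 is steered in the same way.

The mean field of the restricted process is smooth near $(w',w')$ and vanishes there. Its Jacobian is block triangular. Each action outside the support of $w'$ contributes a block $G_s$ with $s>0$. For a removed action, $s$ is its owner's value in $(S,T)$. For an allowed action, $s$ is its shortfall from that value. The remaining block, if any, is the matrix $J$ of the fully mixed game on the support of $w'$, which is stable by (6).

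The Jacobian is therefore stable, and there is a local quadratic Lyapunov function. Apply Lemma 2 to it, with $\sigma=K$, $\tau=\infty$ and a small level $\delta$. ■

### B. The Steps Must Accumulate Slowly

*Lemma 4:* Assume (8), and suppose that $z(k)\to w$ in probability. Then $L=\liminf t_k/\log k$ satisfies $L\le1/\mu(\ell)$. If $n=2$, then also $L\le4/\mu(d)$.

*Proof:* If either bound fails, we find an event of positive probability on which $z(k)$ eventually stays away from $w$.

**Case 1: $L>1/\mu(\ell)$, lock-in on a subgame**

This case extends the lock-in argument of [6] from a pure action to the equilibrium of a subgame. Let $(S,T)$ attain (2). Choose $r<\ell$ with $L\mu(r)>1$, so that $\sum_ke^{-\mu(r)t_k}<\infty$. Choose $U$ in Lemma 3 so small that, in the restricted process, every restricted player has conditional mean reward at least $r$ on $U$.

Run the restricted process after the history given by Lemma 3, and let $\tau$ be its exit time from $U$. For a removed action $i$, (5) gives

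$$\tilde E\big[Y_i^r(k)\,1_{\{\tau>k\}}\big]\le Ce^{-\mu(r)t_k},$$

where $\tilde E$ refers to the restricted process. Thus $\sum_kz_i(k)<\infty$ for all removed actions almost surely on $\{\tau=\infty\}$. This event has positive probability.

Comparing the probabilities of finite histories under the two processes gives

$$P(\text{the algorithm plays only in }S\times T)=\tilde E\prod_{k\ge0}\Big(\sum_{i\in S}p_i(k)\Big)\Big(\sum_{j\in T}q_j(k)\Big)>0 .$$

On that event the probability of each removed action tends to zero, by (5) with $r=r_0$.

**Case 2: $n=2$ and $L>4/\mu(d)$, cycling along the boundary**

The four joint actions form a cycle of improvements. At each of them, the *mover* gains at least $d$ by switching to its other action $j$. The *stayer* loses at least $d$ by switching to its other action $i$. The roles are exchanged at the next joint action.

Choose $0<\theta<L$, $0<d'<d$ and $\varepsilon>0$ such that, with $\mu'=\mu(d')$,

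$$\beta:=2/\theta+\varepsilon<(\mu'-\varepsilon)/2.\tag{9}$$

Write $Y=Y^{d'}$. Fix $\delta>0$ smaller than every coordinate of $w$, and so small that $f_i\le-d'$ whenever $z_i,z_j\le\delta$.

We say that a *stage* begins at a stopping time $\sigma$, with $t=t_\sigma$, if

$$Y_i(\sigma)\le\delta/2,\qquad z_j(\sigma)+\bar z_j(\sigma)\le e^{-\beta t}.$$

We claim that, for large $t$, the following has conditional probability $1-O(t^{-a})$: the bound $z_i\le\delta$ holds either forever, or until a stage at the next joint action begins at a time $\sigma''$ with $t_{\sigma''}\ge2t$. To prove this, let $\sigma'$ be the first time from $\sigma$ on at which $z_j>\delta$, and put $t'=t_{\sigma'}$.

*The mover waits.* The sum $z_j+\bar z_j$ cannot increase until $j$ is played. So $j$ is played in the rounds from $\sigma$ to $e^{2t/\theta}$ with probability at most $e^{2t/\theta-\beta t}=e^{-\varepsilon t}$. Otherwise $\sigma'\ge e^{2t/\theta}$, and $t'\ge\theta\log\sigma'\ge2t$.

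*The stayer forgets.* By (5) and Lemma 2, $Y_i\le\delta$ on $[\sigma,\sigma']$ except with probability $O(1/\sigma)=O(1/t)$. The process $Y_i(k)e^{\mu'(t_k-t)}$, stopped at $\sigma'$ or when $Y_i>\delta$, is a nonnegative supermartingale. It exceeds $e^{\varepsilon t}$ with probability at most $e^{-\varepsilon t}$. Outside the exceptional events so far, either $\sigma'=\infty$ and the claim holds, or $t'\geq 2t$ and

$$Y_i(\sigma')\le e^{\varepsilon t-\mu'(t'-t)}\le e^{-(\mu'-\varepsilon)t'/2}.\tag{10}$$

*The mover switches.* On the face $z_i=\bar z_i=0$, the ODE gives $\dot z_j+\dot{\bar z}_j\ge d\,z_j(1-z_j)$. By LaSalle's principle, its solutions starting with $z_j\ge\delta$ converge to $z_j=\bar z_j=1$. The convergence is uniform by Dini's theorem. So from some fixed time $\Theta$ on, the mover's old action has $Y\le\delta/4$.

Let $\sigma''$ be the first time with $t_{\sigma''}\ge t'+\Theta$. On $[\sigma',\sigma'']$ we have $\sum\eta_k^2=O(t^{-a})$. By Doob's and Gronwall's inequalities and (10), the process stays within any prescribed distance of such a solution, except with probability $O(t^{-a})$. Hence $z_i\le\delta$ throughout this interval, and the mover's old action has $Y\le\delta/2$ at $\sigma''$.

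Over the same interval, (5) shows that the conditional mean of $Y_i$ grows by at most a constant factor. By (9), (10) and Markov's inequality, $Y_i(\sigma'')\le e^{-\beta t_{\sigma''}}$ except with probability $O(e^{-ct})$. A new stage then begins at $\sigma''$, which proves the claim.

It remains to start a first stage. Play one joint action for $K$ rounds. The stayer's reward is at least $d$, so $Y_i(K)\le Ce^{-\mu't_K}$. Then play the next joint action until the former mover's old action has $Y\le\delta/2$. This takes a bounded amount of ODE time, during which $z_i+\bar z_i$ does not increase. Since $\beta<\mu'$, a stage begins if $K$ is large.

The ODE time at least doubles from stage to stage. Given this initial history, the total failure probability is therefore at most $C\sum_{m\ge0}(2^mt_K)^{-a}$, which is less than one for large $K$. On the remaining event, some coordinate of $z(k)$ is at most $\delta$ at every later time. ■

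### C. The Slowest Oscillation Cannot Be Removed

Let $\phi_t$ be the flow of (4), and let $\pi X=z$.

*Lemma 5:* For all $X$ in a small ball around $X^*$ and all $t\ge0$,

$$\|D\phi_t(X)\|+\|D^2\phi_t(X)\|\le Ce^{-\rho t},\qquad \|\partial_z(\pi\phi_t)(X)\|\ge ce^{-\rho t}.$$

*Proof:* By (6) and $\rho<\gamma$, we have $\|e^{tJ}\|\le Ce^{-\rho t}$. Put $\nu=\gamma-\rho$. For the block with $\sigma=\omega$, the upper left entry of the exponential is

$$e^{(-\gamma+\mathrm i\omega/2)t}\Big(\cosh\nu t+\frac{\mathrm i\omega}{2\nu}\sinh\nu t\Big).$$

Its modulus is at least $e^{-\rho t}/2$.

If $|X-X^*|\le\delta$ with $\delta$ small, exponential stability gives $\int_0^\infty\|DH(\phi_s(X))-J\|\,ds\le C\delta$. By variation of constants and Gronwall's inequality, the transition matrix $\Phi$ of the variational equation satisfies

$$\|\Phi(t,s)-e^{(t-s)J}\|\le C\delta e^{-\rho(t-s)}.$$

This gives both bounds on the first derivative. Finally,

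$$D^2\phi_t=\int_0^t\Phi(t,s)\,D^2H(\phi_s)[\Phi(s,0),\Phi(s,0)]\,ds$$

has norm at most $C\int_0^te^{-\rho(t-s)}e^{-2\rho s}ds\le Ce^{-\rho t}$. ■

We now show that noise keeps the slowest mode excited, however irregular the schedule is. The idea is related to Pemantle's argument for nonconvergence to unstable points [14].

*Lemma 6:* Assume (8). For every $\varepsilon>0$ there is $c>0$ such that, for all large $N$,

$$P\Big(|z(N)-w|\ge c\max\{e^{-(\rho+\varepsilon)t_N},\,N^{-1/2}\}\Big)\ge c .$$

*Proof:* We first check that the noise covariance at $w$ is positive definite on the tangent space. Represent a linear functional on that space by $(u,u')$ with $u\cdot p^*=u'\cdot q^*=0$. At the joint action $(i,j)$, its value on the noise is $A_{ij}u_i+(1-A_{ij})u'_j$. Suppose this vanishes for all $i,j$. If some $u_i\ne0$, then all $u_j'$ have the same strict sign, which is impossible. So $u=0$, and then $u'=0$.

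Fix a ball $U$ around $X^*$ such that Lemma 5 holds and the covariance is uniformly positive on a slightly larger ball. Apply Lemma 3 to the full game, and condition on a history of large length $K_0$. Let $\tau$ be the subsequent exit time from $U$. For $K_0\le k<N$, put

$$b_k=\eta_ke^{-\rho(t_N-t_k)},\qquad s_k^2=\sum_{m=k}^{N-1}b_m^2,\qquad s_N=0 .$$

Let $K\in[K_0,N)$ maximize $s_ke^{\varepsilon t_k}$. Then $s_K\ge s_ke^{-\varepsilon(t_N-t_k)}$ for every $k$ in this range. We use this for $k=K_0$ and for the last $k$ with $t_N-t_k\ge1$. For the latter, the Cauchy–Schwarz inequality gives $s_k^2\ge e^{-4\rho}/N$. Thus

$$s_K\ge c(K_0)\max\{e^{-(\rho+\varepsilon)t_N},\,N^{-1/2}\}.\tag{11}$$

For $k\ge K$ we have $s_k\le s_Ke^{-\varepsilon(t_k-t_K)}$ and $b_k^2/s_k\le2(s_k-s_{k+1})$. With sums over $K\le k<N$, it follows that

$$\Big(\sum\eta_kb_k\Big)^2\le\Big(\sum\eta_k^2s_k\Big)\Big(\sum b_k^2/s_k\Big)\le C_\varepsilon\,s_K^2\sup_{k\ge K_0}\eta_k.\tag{12}$$

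Let $Z_k=\pi\phi_{t_N-t_k}(X_k)$, so that $Z_N=z(N)$. We have $X_{k+1}=\phi_{\eta_k}(X_k)+\eta_k\xi_{k+1}+O(\eta_k^2)$. For $k<\tau$, Taylor's formula and Lemma 5 give

$$Z_{k+1}-Z_k=D_k+O(\eta_kb_k),\qquad D_k=\eta_k\,\pi D\phi_{t_N-t_{k+1}}(\phi_{\eta_k}(X_k))\,\xi_{k+1}.$$

Here $E_kD_k=0$, $|D_k|\le Cb_k$ and $E_k|D_k|^2\ge cb_k^2$. For $k\ge\tau$, define $D_k$ to be $b_k$ times a fixed unit vector with an independent fair sign. The three properties then hold for all $k$.

Put $M=Z_K-w+\sum_{k=K}^{N-1}D_k$. Orthogonality and Burkholder's inequality give

$$E_K|M|^2\ge|Z_K-w|^2+cs_K^2,\qquad E_K|M|^4\le C\big(|Z_K-w|^4+s_K^4\big).$$

By the Paley–Zygmund inequality, $|M|\ge c_1s_K$ with probability at least $c_1$, where $c_1>0$ does not depend on $K_0$ or $N$.

Now fix $K_0$ so large that $P(\tau<\infty)\le c_1/2$ and, by (12), the Taylor remainders sum to at most $c_1s_K/2$. Then $|z(N)-w|\ge c_1s_K/2$ with conditional probability at least $c_1/2$. The initial history has positive probability and does not depend on $N$, so (11) completes the proof. ■

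*Proof of Theorem 1(a):* Suppose $k^\alpha|z(k)-w|\to0$ in probability, with $\alpha>0$. Lemma 1 gives (8). By Lemma 6, $\alpha\le1/2$ and $N^\alpha e^{-(\rho+\varepsilon)t_N}\to0$ for every $\varepsilon>0$. Hence $\alpha\le\rho L$, and Lemma 4 gives the result. ■

### D. Schedules That Attain the Bound

We use two standard results.

- If $R_k,\beta_k\ge0$ are adapted and $E_kR_{k+1}\le R_k+\beta_k$, then $R_k$ has a finite limit almost surely on $\{\sum\beta_k<\infty\}$ [15].
- A bounded stochastic approximation with a Lipschitz mean field, bounded martingale noise, $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$ almost surely has a limit set that is invariant under its ODE [16].

*Proof of Theorem 1(b):* We may take $\alpha>0$. Choose $h>\max\{\ell,\Delta\}$ and $\theta$ with $\theta\mu(h)<1$ and $\theta\rho>\alpha$. Take $k_0\ge\theta(2+4\gamma)$, so that no coordinate loses more than half its value in one step. The product

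$$\Pi_k=\prod_{m<k}\big(1-\mu(h)\eta_m\big)$$

has order $k^{-\theta\mu(h)}$. Hence $\sum\eta_k^2/\Pi_k<\infty$ and $\eta_k/\Pi_k\to0$.

Choose $0<\lambda\le\gamma/(1+\gamma)$ with $z_i(0)\ge\lambda\bar z_i(0)$ for all $i$. If $z_i\ge\lambda\bar z_i$ before a step, then afterward $z_i-\lambda\bar z_i$ is at least $\eta_k\bar z_i(k)[\gamma-\lambda(1+\gamma)]\ge0$. Therefore

$$z_i(k)\ge\lambda\bar z_i(k)\quad\text{for all }i,k.\tag{13}$$

*Step 1: Surviving actions.* Let $N_k=Y_i^h(k)/\Pi_k$. Since $f_i\ge-\Delta\geq-h$, (5) gives $E_kN_{k+1}\ge N_k$. Also $N_{k+1}\ge N_k/2$, and the conditional variance of $N_{k+1}$ is at most $C\eta_k^2N_k/\Pi_k$. By Taylor's formula,

$$E_ke^{-N_{k+1}}\le e^{-N_k}+Ce^{-N_k/2}N_k\eta_k^2/\Pi_k\le e^{-N_k}+C\eta_k^2/\Pi_k .$$

So $N_k$ converges in $[0,\infty]$ almost surely. We say that $i$ *survives* if the limit is positive.

The probability of any other action tends to zero, so the sets $S,T$ of surviving actions are nonempty. For a surviving action, (13) shows that $z_i(k)/\Pi_k$ is bounded away from zero. The same holds for $\bar z_i(k)/\Pi_k$, because $\bar z_i(k+1)\ge\min\{z_i(k),\bar z_i(k)\}$.

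*Step 2: The average reward.* We show that it tends to the value of $(S,T)$. Beggs [17] proved a related statement for Erev–Roth learning.

Let $u_k,\bar u_k$ be the relative increments of $z_i,\bar z_i$, and put $\chi_i=(z_i-\bar z_i)^2/(z_i\bar z_i)$. Then

$$u_k+\bar u_k=\eta_k(f_i+\gamma\chi_i)+\eta_k\xi_{k+1,i}/z_i,\qquad \bar u_k^2=\gamma^2\eta_k^2\chi_i\,z_i/\bar z_i .$$

By (13), $E_ku_k^2\le C\eta_k^2/z_i$. If $i$ survives, then $\sum\eta_k^2/z_i<\infty$ and $\eta_k/\bar z_i\to0$. So the series with terms $\zeta_{i,k}=\eta_k\xi_{k+1,i}/z_i-u_k^2$ converges almost surely on that event, and $\bar u_k^2\le\gamma\eta_k\chi_i$ for large $k$. Using $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, we obtain for large $k$

$$\log\frac{z_i(k+1)\bar z_i(k+1)}{z_i(k)\bar z_i(k)}\ge\eta_kf_i(z(k))+\zeta_{i,k}.\tag{14}$$

Thus $\sum_{m<k}\eta_mf_i(z(m))$ is bounded above for every surviving action.

Average this bound over an optimal strategy of player 1 in $(S,T)$. The mass of $q$ outside $T$ tends to zero, so

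$$\sum_{m<k}\eta_m\,p(m)^TAq(m)\ge\big(v(S,T)-o(1)\big)t_k .$$

The same argument for player 2 gives the reverse inequality. The martingale $\sum\eta_m(r_m-p(m)^TAq(m))$ converges. Hence the step-weighted average reward of each player tends to its value in $(S,T)$.

*Step 3: Every action survives.* Otherwise, by (2), some player has a nonsurviving action $i$ and a limiting average reward of at most $\ell$. Write $r_k$ for that player's rewards. Define

$$\begin{bmatrix}y_{k+1}\\ \bar y_{k+1}\end{bmatrix}=(I+\eta_kG_{r_k})\begin{bmatrix}y_k\\ \bar y_k\end{bmatrix},\qquad y_0=\bar y_0=\min\{z_i(0),\bar z_i(0)\}.$$

Induction gives $y_k\le z_i(k)$ and $\bar y_k\le\bar z_i(k)$. It also gives $\lambda\bar y_k\le y_k\le\bar y_k$, the first inequality as in (13).

Put $b=1/(1+\kappa(h)^2)$. The Rayleigh quotient of $G_h$ at its top eigenvector yields $\mu(h)=bh+\gamma\big(1-2\sqrt{b(1-b)}\big)$. The increment of $b\log y_k+(1-b)\log\bar y_k$ is

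$$\eta_k\Big[-br_k+\gamma\Big(b\frac{\bar y_k}{y_k}+(1-b)\frac{y_k}{\bar y_k}-1\Big)\Big]+O(\eta_k^2).$$

By the inequality of arithmetic and geometric means, this is at least $\eta_k[-\mu(h)+b(h-r_k)]-C\eta_k^2$. Since $h>\ell$, summing gives $y_k/\Pi_k\to\infty$. Then $i$ survives, which is a contradiction.

*Step 4: Convergence.* Let $V=-\sum_iw_i\log(z_i\bar z_i)\ge0$. Because $w$ is a fully mixed equilibrium of a zero-sum game, $\sum_iw_if_i(z)=0$. By (14), the sequence $V(X_k)+\sum_{m<k}\sum_iw_i\zeta_{i,m}$ is eventually nonincreasing. So $V(X_k)$ has a finite limit.

The limit set of $X_k$ is therefore interior, and $V$ is constant on it. Along (4) we have $\dot V=-\gamma\sum_iw_i\chi_i$. Invariance forces $z=\bar z$ along every orbit in the limit set. Such an orbit is constant, and all $f_i$ vanish on it. Hence $X_k\to X^*$.

*Step 5: The rate.* Choose $\rho'\in(\alpha/\theta,\rho)$. By (6), there is a positive definite quadratic form $Q$ in $X-X^*$ with $\nabla Q\cdot H\le-2\rho'Q$ on a neighborhood $U$ of $X^*$. For large $k$, the sequence $R_k=k^{2\alpha}Q(X_k)$ satisfies

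$$E_kR_{k+1}\le R_k+Ck^{2\alpha-2}+Ck^{2\alpha}1_{\{X_k\notin U\}} .$$

The last two terms are almost surely summable, by $\alpha<1/2$ and Step 4. Thus $R_k$ is almost surely bounded, which proves (b). ■

### E. The Original Algorithm

*Proof of Corollary 1:* For $\gamma=1$, (1) gives $\omega^2/8\le\rho\le0.128\,\omega^2$. The lower bound follows from Theorem 1(b) and $\mu(1)<0.382$.

Suppose $n\ge3$. One player has value at least $1/2$. If it drops its least likely equilibrium action and renormalizes its strategy, it still guarantees $(1/2-1/3)/(1-1/3)=1/4$. So $\ell\ge1/4$.

Suppose $n=2$. Restricting one player to a single action shows that $\ell\ge\max(A_{12},A_{21})$ and $\ell\ge1-\min(A_{11},A_{22})$. So $d\ge1-2\ell$.

In all cases, either $\ell\ge0.15$, or $n=2$ and $d\ge0.7$. Both $\mu(0.15)$ and $\mu(0.7)/4$ exceed $0.072$. Theorem 1(a) gives $\alpha^*\le\rho/0.072\le1.8\,\omega^2$, and (1) gives the last inequality. ■

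We now evaluate (7) with $\gamma=1$ for the games in Table I. Matching pennies and rock-paper-scissors have, respectively,

$$\alpha^*=\frac{12-\sqrt{143}}{2(7-\sqrt{37})}\approx0.0228,\qquad \alpha^*=\frac{4\big(1-\sqrt{191/192}\big)}{5-\sqrt{17}}\approx0.0119 .$$

At these exponents, halving the error multiplies the number of plays by about $2^{44}$ and $2^{84}$.

The order $1/n$ in Corollary 1 is attained. For an odd prime $n$, let $\Lambda_{ij}$ be the Legendre symbol of $i-j$, and let $A_{ij}=1/2+\Lambda_{ij}/4$. The rows and columns of $\Lambda$ sum to zero, and $\Lambda\Lambda^T=nI-\mathbf 1\mathbf 1^T$. So the uniform strategies form the unique equilibrium, and $\omega^2=1/(16n)$. A sufficiently small nondegenerate perturbation is still fully mixed and has $\alpha^*\ge1/(60n)$.

Formula (7) can fail without the condition $\Delta\le\ell$. Consider matching pennies with rewards $1-s$ and $s$, which approaches the game of [3] rescaled to $[0,1]$ as $s\to0$. Here $\ell=s$, so the right side of (7) equals $1/2$ for small $s$. The boundary cycle, however, gives $\alpha^*\le4\rho/\mu(1-2s)$, which is below $1/3$ for small $s$.

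## IV. Conclusion

The ODE of the L_{R-I} lagging anchor algorithm is exponentially stable at a unique fully mixed equilibrium, but the algorithm can use little of that speed. In nondegenerate fully mixed games with rewards in $(0,1)$, the best exponent of the original algorithm over all shared deterministic schedules is of order $\omega^2$, and is at most $0.45/(n-1)$. When $\Delta\le\ell$, it equals the damping rate of the slowest oscillation divided by the forgetting rate in the worst subgame.

These bounds are asymptotic, and the failure events in Lemma 4 may have very small probability. They do not cover steps that depend on the observed play, different schedules for the two players, or an anchor factor that changes with time. A constant factor tuned just above $\omega/2$ reaches the exponent $1/2$ by Theorem 1(b), but this tuning requires knowledge of the game. The exact exponent for $\Delta>\ell$ remains open in general.

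## References

[1] P. Sastry, V. Phansalkar, and M. Thathachar, "Decentralized learning of Nash equilibria in multi-person stochastic games with incomplete information," *IEEE Trans. Syst., Man, Cybern.*, vol. 24, no. 5, pp. 769–777, 1994.

[2] F. A. Dahl, "The lagging anchor algorithm: reinforcement learning in two-player zero-sum games with imperfect information," *Machine Learning*, vol. 49, pp. 5–37, 2002.

[3] X. Lu and H. M. Schwartz, "Decentralized learning in two-player zero-sum games: A L_{R-I} lagging anchor algorithm," in *Proc. American Control Conference*, San Francisco, CA, 2011.

[4] S. Ding and T. Ushio, "Learning in two-player matrix games by policy gradient lagging anchor," *IEICE Trans. Fundamentals*, vol. E102-A, no. 4, pp. 708–711, 2019.

[5] J. B. T. Sanders, T. Galla, and J. L. Shapiro, "Effects of noise on convergent game learning dynamics," arXiv:1109.4853.

[6] D. Lamberton, G. Pagès, and P. Tarrès, "When can the two-armed bandit algorithm be trusted?" *Ann. Appl. Probab.*, vol. 14, no. 3, pp. 1424–1454, 2004.

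[7] D. Lamberton and G. Pagès, "How fast is the bandit?" arXiv:math/0510351.

[8] C. Fiegel, P. Ménard, T. Kozuno, M. Valko, and V. Perchet, "The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback," in *Proc. ICML*, 2025, arXiv:2604.16087.

[9] C. Fiegel, P. Ménard, T. Kozuno, M. Valko, and V. Perchet, "Optimal last-iterate convergence in matrix games with bandit feedback using the log-barrier," arXiv:2604.15242, 2026.

[10] Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, and W. Zheng, "Fast last-iterate convergence of learning in games requires forgetful algorithms," in *Proc. NeurIPS*, 2024.

[11] E. van Damme, *Stability and Perfection of Nash Equilibria*, 2nd ed. Springer, 1991.

[12] H. F. Bohnenblust, S. Karlin, and L. S. Shapley, "Solutions of discrete, two-person games," in *Contributions to the Theory of Games I*. Princeton University Press, 1950, pp. 51–72.

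[13] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, pp. 502–525, 1982.

[14] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, pp. 698–712, 1990.

[15] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. Academic Press, 1971, pp. 233–257.

[16] M. Benaïm, "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*. Springer, 1999, pp. 1–68.

[17] A. W. Beggs, "On the convergence of reinforcement learning," *J. Econ. Theory*, vol. 122, pp. 1–36, 2005.
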